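# Loss Gap Parity Without Learning the Local Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loss gap parity asks that a federated model exceed the optimal loss of every client by the same amount. These optimal losses are unknown, and the usual remedy is to have each client train and validate a model of its own. We ask how much data a client really needs. Consider $K$ clients with $n$ examples each and bounded linear predictors in arbitrary dimension. For the squared loss and strong regularization, we prove that the minimax excess of the gap-regularized objective is of order
$$\frac1{\sqrt{nK}}+\frac1{n\min\{n,\log(e+K/n)\}}.$$
When no client has a negative weight at the optimum, the second term is essentially squared, and we find the exact rate there too. With unlimited clients the two errors are $n^{-2}$ and $n^{-4}$, although a client can learn its own model only to accuracy $n^{-1/2}$. For the cross-entropy and other analytic losses, we obtain both rates up to logarithmic factors. No result assumes a well-specified model or a particular feature distribution.

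## 1 INTRODUCTION

Clients in federated learning often hold tasks of unequal difficulty, so equalizing their losses can hurt some of them and help none. Loss gap parity (Chu et al., 2023) instead equalizes the excess of each loss over the best value available to that client. Erraji et al. (2026) enforce it with EAGLE, an algorithm that penalizes the variance of these gaps.

EAGLE takes the optimal local losses as input, and its analysis treats them as exact. Its authors argue that approximating them requires every client to have enough data to learn well alone, and they list this among the obstacles to cross-device use. Their experiments use the validation loss of a locally trained model. The bias of that estimate equals the excess risk of the local learner, which is at least of order $n^{-1/2}$ in the worst case. Adding clients does not reduce it.

This raises a statistical question: *how well can loss gap parity be enforced when clients are numerous but small?* Noise in the local estimates averages out over the federation, while their bias does not. Each client can therefore afford a noisy estimate with very little bias, and such an estimate need not come from a good local model.

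We build an algorithm, WREN, on this observation. For the squared loss it is minimax optimal up to constants for all $n\ge3$ and $K\ge6$. For the cross-entropy it is optimal up to logarithmic factors. The rates also show that negative client weights, through which EAGLE can level down, carry a statistical cost.

**Related work.** Agarwal and Zhang (2022) study the worst excess risk over several distributions, using empirical minima as baselines. Carey and Wu (2025) also measure fairness against client-specific optimal losses. Malekmohammadi and Yu (2024) observe that a variance penalty can produce negative weights. We know of no earlier minimax statistical rate for loss gap parity.

That an optimal loss can be easier to estimate than to attain was shown by Dicker (2014) and Kong and Valiant (2018). Our estimator for the squared loss follows the idea of the latter to use a polynomial of the covariance matrix. For unknown covariance, their guarantees need a linear model and features that are linear images of independent coordinates. For classification they need Gaussian features and a correct logistic model. We work in a different, norm-bounded regime and need none of these assumptions. For general $Z$-estimators, Lin et al. (2024) control the bias of the jackknife when $n\gg d^{3/2}$, whereas our bounds do not involve the dimension $d$.

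Moment matching is a standard route to lower bounds (Lepski et al., 1999; Wu and Yang, 2019). Logarithmic gains that eventually saturate also occur when learning a population of coins (Tian et al., 2017; Vinayak et al., 2019). Cancelling bias with complex perturbations goes back to Stefanski (1989), and our complex weights come from the interpolation formula of Riesz (1914).

## 2 LOSS GAP PARITY: FROM KNOWN TO UNKNOWN OPTIMAL LOSSES

Client $k\in[K]$ holds $n$ independent examples from a distribution $P_k$, independently of the other clients. The hypothesis space $\mathcal H$ is the Euclidean unit ball of $\mathbb R^d$. We work with population quantities:
$$L_k(\theta)=\mathbb E_{z\sim P_k}\ell(\theta,z),\qquad L_k^*=\min_{\mathcal H}L_k,\qquad r_k(\theta)=L_k(\theta)-L_k^*.$$
For vectors indexed by clients, a bar denotes the mean. The sample variance $\mathbb V$ and sample covariance $\mathbb C$ have denominator $K-1$. The pairwise objective of EAGLE equals
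$$F(\theta)=\bar L(\theta)+2\lambda\,\mathbb V(r(\theta)).$$
Its gradient is $\frac1K\sum_k w_k(\theta)\nabla L_k(\theta)$, with weights
$$w_k(\theta)=1+\frac{4\lambda K}{K-1}\big(r_k(\theta)-\bar r(\theta)\big).$$

**Definition 1 (Monotone federation).** A federation $(P_1,\dots,P_K)$ is *monotone* if some minimizer $\theta^\circ$ of $F$ on $\mathcal H$ has $w_k(\theta^\circ)\ge0$ for all $k$.

Let $\Gamma=\sup_{\theta\in\mathcal H}\max_{k,k'}|r_k(\theta)-r_{k'}(\theta)|$ be the heterogeneity measure of Erraji et al. (2026). Since $w_k\ge1-4\lambda\Gamma$, every federation with $4\lambda\Gamma\le1$ is monotone.

Expanding the variance gives
$$F(\theta)-F(\theta^\circ)=\frac1K\sum_kw_k(\theta^\circ)\big(L_k(\theta)-L_k(\theta^\circ)\big)+2\lambda\mathbb V\big(r(\theta)-r(\theta^\circ)\big).$$
In a monotone federation with convex losses, first-order optimality makes the first sum nonnegative. Hence no model is strictly better than $\theta^\circ$ for all clients, and
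$$F(\theta)-F(\theta^\circ)\ge2\lambda\,\mathbb V\big(r(\theta)-r(\theta^\circ)\big).\tag{1}$$

**Definition 2 (Minimax excess).** Let
$$\mathcal R(n,K)=\sup_d\ \inf_{\hat\theta}\ \sup_{P_1,\dots,P_K}\mathbb E\big[F(\hat\theta)-\min_{\mathcal H}F\big].$$
Here $\hat\theta\in\mathcal H$ is any randomized function of the pooled data, and the distributions satisfy Assumption 1 below. Restricting the last supremum to monotone federations defines $\mathcal R^+(n,K)$.

## 3 WREN: LOSS GAP PARITY FOR SMALL CLIENTS

We consider two families of losses.

- **Squared loss.** An example is $z=(x,y)$ with $\|x\|\le1$ and $|y|\le1$, and $\ell(\theta,z)=(y-x^\top\theta)^2$.
- **Analytic losses.** An example is a real $q\times d$ matrix $z$ of operator norm at most $1$, and $\ell(\theta,z)=\phi(z\theta)$. The function $\phi:\mathbb R^q\to\mathbb R$ is real analytic, has a positive definite Hessian everywhere, and satisfies $\nabla\phi(0)\ne0$.

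Logistic regression is the case $z=yx^\top$ and $\phi(t)=\log(1+e^{-t})$. The cross-entropy with $q+1$ classes has $\phi(t)=\log(1+\sum_ce^{t_c})$, where $t$ lists the differences between the other logits and the true one. Other norm bounds can be absorbed by rescaling $\phi$.

> **Algorithm 1 (WREN).**
> 1. Each client forms three disjoint samples of size $m=\lfloor n/3\rfloor$.
> 2. From the first it computes an estimate $\hat L_k^*$, as described below. The other two define empirical losses $\hat L_k'$ and $\hat L_k''$.
> 3. Return a minimizer over $\mathcal H$ of
> $$\hat F(\theta)=\overline{\hat L'}(\theta)+2\lambda\,\mathbb C\big(\hat L'(\theta),\,\hat L''(\theta)-2\hat L^*\big).$$

**Local estimate for the squared loss.** The client extrapolates a learning curve. Fix a degree $1\le D\le m$ and let $b=\lfloor m/D\rfloor$. Starting from $\theta_0=0$, run one pass of SGD:
$$e_t=y_t-x_t^\top\theta_t,\qquad \theta_{t+1}=\theta_t+e_tx_t.$$
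With $T_D$ the Chebyshev polynomial of degree $D$, set
$$Q(u)=\frac{1-T_D(2u-1)}{2D^2(1-u)}=\sum_{j=0}^{D-1}c_ju^j,\qquad \hat L^*=\sum_{j=0}^{D-1}\frac{c_j}{b}\sum_{t=jb}^{(j+1)b-1}y_te_t.\tag{2}$$

**Local estimate for analytic losses.** The client reports the training objective of a ridge fit with random complex weights. Let $D=\lceil3\log_2m\rceil$, let $\zeta_1,\dots,\zeta_D$ be the roots of $\zeta^D=-1$, and put
$$\omega_j=1-\zeta_j,\qquad\nu_j=\frac2{D|\omega_j|^2},\qquad h=\frac Dm,\qquad\gamma=C_\gamma D^4h,\qquad\rho=\frac{c_\rho}D.$$
The constant $c_\rho$ is small and $C_\gamma$ is large, both depending only on $\phi$. Then $\phi$ extends holomorphically to
$$\Omega=\{\zeta\in\mathbb C^q:\|\operatorname{Re}\zeta\|<3,\ \|\operatorname{Im}\zeta\|<\rho\}.$$
Draw $N\sim\mathrm{Poisson}(m/2)$ and independent indices $j_i$ with probabilities proportional to $\nu_j$. If $N\le m$, consider
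$$\theta\in\mathbb C^d\ \longmapsto\ h\sum_{i\le N}\omega_{j_i}\phi(z_i\theta)+\frac\gamma2\theta^\top\theta.\tag{3}$$
If (3) has a critical point with all $z_i\theta\in\Omega$, that point is unique, and $\hat L^*$ is the real part of the value there. In all other cases, and when $m$ is below a suitable constant, set $\hat L^*=0$.

### 3.1 Theoretical Analysis

All proofs are in Appendix A.

**Assumption 1.** The loss belongs to one of the two families above, $n\ge3$, and $K\ge6$. Each $L_k$ has a minimizer over $\mathbb R^d$ that lies in $\mathcal H$.

Constants may depend on $\lambda$ and $\phi$, but never on $n$, $K$, $d$ or the distributions. Write
$$\delta(x)=\frac1{n\min\{n,\log(e+x)\}}.$$

**Theorem 1 (Exact rates for the squared loss).** *There is an absolute constant $\lambda_0$ such that, for every $\lambda\ge\lambda_0$,*
$$\mathcal R(n,K)\asymp\frac1{\sqrt{nK}}+\delta(K/n).$$
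*For every $\lambda>0$,*
$$\mathcal R^+(n,K)\asymp\frac1{\sqrt{nK}}+\delta(K/n^3)^2.$$
*For all $\lambda>0$, WREN with a suitable degree attains each upper bound.*

The restriction on $\lambda$ in the first statement cannot be removed. Indeed $\Gamma\le4$, so $\mathcal R=\mathcal R^+$ when $\lambda\le1/16$.

The table gives the resulting number of examples per client needed for excess $\varepsilon$, up to constants. Learning a local model to the same accuracy takes order $\varepsilon^{-2}$ examples.

| | $K=\varepsilon^{-2}$ | $K$ unlimited |
|---|---|---|
| All federations, $\lambda\ge\lambda_0$ | $\varepsilon^{-1}/\log(1/\varepsilon)$ | $\varepsilon^{-1/2}$ |
| Monotone federations | $\varepsilon^{-1/2}/\log(1/\varepsilon)$ | $\varepsilon^{-1/4}$ |

For the cross-entropy, $L_k^*$ is no longer determined by finitely many moments. The next theorem shows that the gain survives.

**Theorem 2 (Analytic losses).** *For every analytic loss and every $\lambda>0$, WREN achieves*
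$$\mathcal R(n,K)\le C\left(\sqrt{\frac{\log n}{nK}}+\frac{\log^5n}n\right),\qquad\mathcal R^+(n,K)\le C\left(\sqrt{\frac{\log n}{nK}}+\frac{\log^{10}n}{n^2}\right).$$
*Both lower bounds of Theorem 1 remain valid, with $\lambda_0$ depending on $\phi$. The corresponding upper bounds are therefore optimal up to a power of $\log(nK)$.*

The lower bounds range over all matrices $z$, which for binary logistic regression means all labeled examples. The upper bounds also cover any fixed number of classes.

### 3.2 Practical Considerations

**Local cost.** Each estimate is a single number and needs no communication to compute. Estimate (2) takes one pass over the data. The constants and logarithms attached to (3) are not optimized.

**Global optimization.** Like $F$, the function $\hat F$ can be non-convex. Our guarantees are statistical, and we do not claim that Step 3 can be solved efficiently. An additive optimization error in that step enters the bounds additively, up to a factor of two.

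## 4 DISCUSSION AND CONCLUSION

For linear predictors, loss gap parity can be enforced far more accurately than any client can learn alone. Its dependence on unknown optimal losses still leaves an error that no number of clients can remove. That error is essentially squared when the optimal weights are nonnegative.

Several questions remain open. For analytic losses we do not determine the logarithmic factors, and hence not the exact exponents as $K\to\infty$. For the squared loss we do not locate the change of regime between $\lambda=1/16$ and $\lambda_0$. We also do not treat neural networks, or local optima at which the norm constraint is binding.

# Supplementary Material

## A DETAILED THEORETICAL RESULTS AND PROOFS

We prove five lemmas and then deduce the theorems. The letters $c$ and $C$ denote positive constants that may change between occurrences. We write $f\asymp g$ when $f$ is $g$ times a factor lying between two positive constants.

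### A.1 From Local Estimates to the Global Model

**Lemma 1.** *Suppose $|\mathbb E\hat L_k^*-L_k^*|\le\beta$ and $\operatorname{Var}\hat L_k^*\le\sigma^2$ for all $k$. Then WREN satisfies*
$$\mathbb E\big[F(\hat\theta)-\min_{\mathcal H} F\big]\le C\left(\frac{\sigma+n^{-1/2}}{\sqrt K}+\beta\right).$$
*For monotone federations, $\beta$ can be replaced by $\beta^2$.*

*Proof.* The excess is bounded, so assume $\beta\le1$. Let $\tilde L_k=\mathbb E\hat L_k^*$, and put
$$\tilde F=\bar L+2\lambda\,\mathbb C(L,L-2\tilde L),\qquad S=\sup_{\mathcal H}|\hat F-\tilde F|.$$

We use the following consequence of symmetrization and vector contraction (Maurer, 2016). Let $(g_i,A_i)_{i\le N}$ be independent, where the matrices $A_i$ have bounded norm and a bounded number of rows. Suppose that $g_i$ is $\kappa_i$-Lipschitz on $A_i\mathcal H$ and that $|g_i(0)|\le\kappa_i$. Then
$$\mathbb E\sup_{\theta\in\mathcal H}\Big|\frac1N\sum_i\big(g_i(A_i\theta)-\mathbb Eg_i(A_i\theta)\big)\Big|\le\frac CN\Big(\sum_i\mathbb E\kappa_i^2\Big)^{1/2}.\tag{4}$$

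Since $\mathbb C(a,b)=\frac K{K-1}(\overline{ab}-\bar a\bar b)$, four kinds of terms arise.

- The averages $\overline{\hat L'}$, $\overline{\hat L''}$ and $\overline{\hat L'\tilde L}$ have expected uniform deviation at most $C/\sqrt{Km}$, by (4).
- The term $\overline{\hat L'\hat L''}$ is the average over cyclic shifts $j$ of $\frac1{Km}\sum_{k,i}\ell(\theta,z'_{k,i})\ell(\theta,z''_{k,i+j})$. For each shift the summands are independent, so the same bound holds.
- The term $\overline{\hat L'(\hat L^*-\tilde L)}$ is the average over $i$ of the centered sums $\frac1K\sum_k(\hat L_k^*-\tilde L_k)\ell(\theta,z'_{k,i})$. By (4), its expected supremum is at most $C\sigma/\sqrt K$.
- In the product of means, $\overline{\hat L'}$ and $\bar L-2\overline{\tilde L}$ are bounded, and $\mathbb E|\overline{\hat L^*}-\overline{\tilde L}|\le\sigma/\sqrt K$.

Hence $\mathbb ES\le C(\sigma+n^{-1/2})/\sqrt K$.

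Up to a constant in $\theta$, we have $F-\tilde F=4\lambda\mathbb C(r,\tilde L-L^*)$. Also $\mathbb V(\tilde L-L^*)\le2\beta^2$. For a minimizer $\theta^\circ$ of $F$, the excess $X=F(\hat\theta)-F(\theta^\circ)$ therefore satisfies
$$X\le2S+4\sqrt2\,\lambda\beta\,\mathbb V\big(r(\hat\theta)-r(\theta^\circ)\big)^{1/2}.$$
The gaps are bounded, which proves the first claim. In the monotone case, (1) gives $X\le2S+4\beta\sqrt{\lambda X}$, and so $X\le4S+16\lambda\beta^2$. ∎

### A.2 The Optimal Squared Loss

In the next two lemmas we drop the client index. We write $\theta^*\in\mathcal H$ for a minimizer of $L$ over $\mathbb R^d$.

**Lemma 2.** *Estimate (2) has bias at most $2/(mD)$ and standard deviation at most $C\,11^D/\sqrt m$.*

*Proof.* Let $\Sigma=\mathbb E[xx^\top]\preceq I$. Then $\mathbb E[yx]=\Sigma\theta^*$ and $L^*=\mathbb Ey^2-\theta^{*\top}\Sigma\theta^*$. By induction, $\mathbb E\theta_t=(I-(I-\Sigma)^t)\theta^*$, so
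$$\mathbb E[y_te_t]=L^*+\theta^{*\top}\Sigma(I-\Sigma)^t\theta^*.$$
Put $W=(I-\Sigma)^b$. Since $Q(1)=1$, summing over each block gives
$$\mathbb E\hat L^*-L^*=\frac1b\,\theta^{*\top}(I-W)Q(W)\theta^*.$$
On $[0,1]$ we have $0\le(1-u)Q(u)\le D^{-2}$. Thus the bias is at most $1/(bD^2)\le2/(mD)$.

For the variance, note that
$$\|\theta_{t+1}\|^2-\|\theta_t\|^2\le2e_t(y_t-e_t)+e_t^2\le2-e_t^2/2.$$
Hence $\sum_{t<T}e_t^2\le4T$ on every sample path.

Let $S_T=\sum_{t<T}y_te_t$. Given $z_0,\dots,z_{t-1}$, the conditional expectation $\mathbb E[S_T\mid z_0,\dots,z_t]$ is a constant plus
$$e_t(y_t-x_t^\top a_t),\qquad a_t=\big(I-(I-\Sigma)^{T-t-1}\big)\theta^*.$$
This follows from $\mathbb E[\theta_s\mid z_0,\dots,z_t]=\theta^*+(I-\Sigma)^{s-t-1}(\theta_{t+1}-\theta^*)$ for $s>t$. Since $\|a_t\|\le1$, orthogonality of martingale increments gives
$$\operatorname{Var}S_T\le4\,\mathbb E\sum_{t<T}e_t^2\le16T.$$
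Each block average therefore has standard deviation at most $8\sqrt m/b\le16D/\sqrt m$.

Finally, $|T_D(2u-1)|\le11^D$ on the circle $|u|=2$. Cauchy's estimate yields $\sum_j|c_j|\le2\cdot11^D/D^2$. ∎

### A.3 The Optimal Analytic Loss

**Lemma 3.** *The estimate defined by (3) has bias at most $C\log^5(2m)/m$ and variance at most $C\log(2m)/m$.*

*Proof.* We may assume that $m$ is large, so that $1/m\le\gamma\le1$. We will deform the population into the weighted sample and show that the critical value is almost a martingale along the way. In Steps 1 to 6, the unnamed constants do not depend on $C_\gamma$.

**Step 1: the weights.** We have
$$|\omega_j|^2=2\operatorname{Re}\omega_j=-\omega_j^2/\zeta_j,\qquad 2/D\le|\omega_j|\le2.$$
So all $\omega_j$ lie in the convex cone $\mathcal S=\{w\in\mathbb C:\operatorname{Re}w\ge|w|/D\}$. Moreover,
$$\sum_j\nu_j=\frac D2,\qquad\sum_j\nu_j|\omega_j|^2=2,\qquad\sum_j\nu_j\omega_j=1,\qquad\sum_j\nu_j\omega_j^p=0\quad(2\le p\le D).\tag{5}$$
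For the first identity, differentiate $\sum_j\frac u{u-\zeta_j}=\frac{Du^D}{u^D+1}$ at $u=1$. The second is immediate, and the third follows by pairing conjugates. For the fourth, $\omega_j^p/|\omega_j|^2=-\zeta_j(1-\zeta_j)^{p-2}$ involves only the powers $\zeta_j^1,\dots,\zeta_j^{D-1}$, each of which sums to zero.

**Step 2: coercivity.** For $c_\rho$ small, the derivatives of $\phi$ up to order three are bounded on $\Omega$. Comparing $\nabla^2\phi(\zeta)$ with $\nabla^2\phi(\operatorname{Re}\zeta)$ gives
$$\operatorname{Re}\big(w\,v^*\nabla^2\phi(\zeta)v\big)\ge c\operatorname{Re}(w)\|v\|^2\qquad(w\in\mathcal S,\ \zeta\in\Omega,\ v\in\mathbb C^q).$$
For a finitely supported complex measure $\mu$, with total variation $\|\mu\|$, define
$$f_\mu(\theta)=\int\phi(z\theta)\,d\mu+\frac\gamma2\theta^\top\theta,\qquad G_\mu(\theta)=\int z^\top\nabla\phi(z\theta)\,d\mu+\gamma\theta.$$
These are defined on the convex set where $z\theta\in\Omega$ for every atom $z$.

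Suppose the masses of $\mu$ lie in $\mathcal S$. Let $H$ be a Jacobian of $G_\mu$, or an average of such Jacobians. Then
$$\operatorname{Re}(v^*Hv)\ge\gamma\|v\|^2+c\int\|zv\|^2\,d\operatorname{Re}\mu.$$
Consequently,
$$\|v\|\le\frac{\|Hv\|}\gamma,\qquad\frac1D\int\|zv\|^2\,d|\mu|\le\int\|zv\|^2\,d\operatorname{Re}\mu\le\frac{C\|Hv\|^2}\gamma.\tag{6}$$
In particular, $G_\mu$ has at most one zero. We call it $\theta(\mu)$ and write $f(\mu)=f_\mu(\theta(\mu))$. The equation $\theta^\top G_\mu(\theta)=0$ gives $|f(\mu)|\le C\|\mu\|$, so $|\hat L^*|\le CD$ always.

Until Step 7, assume that $P$ has a support $\mathcal Z$ of at most $m^6$ points. Assume also that its real ridge minimizer $\theta_0=\theta(P)$ has norm at most $2$.

**Step 3: local holomorphy.** Let $\mathcal U$ be the set of measures on $\mathcal Z$ with masses in $\mathcal S$ for which $\theta(\mu)$ exists and
$$\max_{z\in\mathcal Z}\|z(\theta(\mu)-\theta_0)\|\le\rho/2.\tag{7}$$
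This set is closed, because $\|\theta(\mu)\|\le C\|\mu\|/\gamma$.

Fix $\mu\in\mathcal U$ and a complex measure $\mu'$ on $\mathcal Z$ with $\|\mu'\|<2R$, where $R=c\rho\gamma$. For $\|\Delta\|\le\rho/4$, all the vectors $z(\theta(\mu)+\Delta)$ lie in $\Omega$, and
$$\operatorname{Re}\big(\Delta^*G_{\mu+\mu'}(\theta(\mu)+\Delta)\big)\ge\gamma\|\Delta\|^2-C\|\mu'\|\,\|\Delta\|.$$
For $c$ small, this is positive on the sphere $\|\Delta\|=\rho/4$. Brouwer's theorem gives a zero inside the ball, and that zero satisfies
$$\|\Delta\|\le C\|\mu'\|/\gamma.\tag{8}$$
On the ball, the Jacobian has Hermitian part at least $\gamma-C\|\mu'\|\ge\gamma/2$. So the zero is unique there and depends holomorphically on $\mu'$.

Thus $\theta(\cdot)$ and $f$ extend holomorphically to this neighborhood of $\mu$. The derivative of $f$ with respect to the mass at $z$ is $\phi(z\theta(\cdot))$, which is bounded.

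Call $g$ an *observable* if it is $f$, or if it is a *margin* $a^\top\theta(\cdot)$, where $a^\top$ is a row of some $z\in\mathcal Z$. Every observable satisfies $|g(\mu+\mu')-g(\mu)|\le1$ for $\|\mu'\|\le R$.

**Step 4: the drift.** Let $(t_i,z_i,j_i)$ be a Poisson process on $[0,1]\times\mathcal Z\times[D]$ with intensity $h^{-1}dt\otimes P\otimes\nu$. Put
$$\mu_t=(1-t)P+h\sum_{t_i\le t}\omega_{j_i}\delta_{z_i}.$$
All masses of $\mu_t$ lie in $\mathcal S$. By (5), the total intensity is $m/2$, so $\mu_1$ is the weighted sample in (3).

Let $\tau=\inf\{t:\mu_t\notin\mathcal U\}$, with $\tau=1$ if there is no such $t$. Take $C_\gamma$ large enough that $2h\le R/2$. Since $\mu_{\tau-}\in\mathcal U$, Step 3 shows that $\theta(\mu_\tau)$ exists.

For each observable $g$, the process
$$g(\mu_{t\wedge\tau})-g(P)-\int_0^{t\wedge\tau}\mathcal Ag(\mu_s)\,ds\tag{9}$$
is a compensated sum of jumps, hence a martingale. Here
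$$\mathcal Ag(\mu)=\sum_zP(z)\Big[\frac1h\sum_j\nu_j\big(g(\mu+h\omega_j\delta_z)-g(\mu)\big)-\partial_zg(\mu)\Big].$$
For $p\ge1$, the $p$-th Taylor coefficient of $w\mapsto g(\mu+w\delta_z)$ has modulus at most $R^{-p}$. By (5), the terms of order at most $D$ cancel in $\mathcal Ag$. Therefore, on $\mathcal U$,
$$|\mathcal Ag|\le\frac m2\sum_{p>D}2^{-p}\le m^{-2}.\tag{10}$$

**Step 5: the variation of the margins.** Fix $\mu=\mu_t\in\mathcal U$ and $\theta=\theta(\mu)$. Let $\Delta=\Delta_{z',j}$ be the change in $\theta$ caused by adding $h\omega_j\delta_{z'}$. The margin with row $a^\top$ accumulates predictable variation at rate
$$s(a)^2=\frac1h\sum_{z',j}P(z')\nu_j|a^\top\Delta_{z',j}|^2.$$
Let $s=\max_as(a)$. The equation for the new zero is
$$G_\mu(\theta+\Delta)-G_\mu(\theta)=-h\omega_jz'^\top\nabla\phi\big(z'(\theta+\Delta)\big).\tag{11}$$
Applying (6) to the averaged Jacobian gives $\int\|z\Delta\|^2d|\mu|\le CDh^2/\gamma$.

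Now let $H$ be the Jacobian at $\theta$, and put $\xi=H^{-1}a$. Since $H^\top=H$, we have $a^\top\Delta=\xi^\top H\Delta$. Taylor's formula in (11) yields
$$|a^\top\Delta|\le Ch|\omega_j|\,\|z'\xi\|+C\int\|z\xi\|\,\|z\Delta\|^2\,d|\mu|.$$
By Cauchy–Schwarz and the preceding integral bound,
$$|a^\top\Delta|^2\le Ch^2|\omega_j|^2\|z'\xi\|^2+\frac{CDh^2}\gamma\int\|z\xi\|^2\|z\Delta\|^2\,d|\mu|.$$
Sum this against $h^{-1}P(z')\nu_j$. For each fixed $z$, the corresponding sum of $\|z\Delta\|^2$ is at most $qs^2$. Also $\int\|z\xi\|^2d|\mu|\le CD/\gamma$ by (6). Hence
$$s(a)^2\le Ch\int\|z\xi\|^2dP+C(Dh/\gamma)^2s^2.$$
For $C_\gamma$ large, the last coefficient is at most $1/2$. Since $\operatorname{Re}\mu_t\ge(1-t)P$, the two bounds in (6) give
$$\int\|z\xi\|^2dP\le\frac C{\gamma\max\{1-t,\gamma\}}.$$
Maximize over $a$, absorb the term in $s^2$, and integrate over time. Every margin martingale then has total predictable variation at most
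$$V=\frac{Ch}\gamma\Big(1+\log\frac1\gamma\Big)\le\frac C{C_\gamma D^3}.$$
By (8), its jumps are at most $B=C/(C_\gamma D^4)$.

**Step 6: no early exit.** A real martingale started at zero, with jumps at most $B$ and predictable variation at most $V$, satisfies
$$\Pr(|M_1|\ge x)\le2\exp\big(-x^2/(2V+2Bx)\big)$$
(van de Geer, 1995). Apply this with $x=\rho/(8\sqrt q)$ to the real and imaginary parts of (9), for all margins. Each probability is at most $2e^{-cC_\gamma D}\le2m^{-10}$, and there are at most $2qm^6$ events.

Together with (10), this shows that (7) is strict at time $\tau$ with probability at least $1-Cm^{-4}$. On that event, Step 3 and right-continuity force $\tau=1$. Also $\Pr(N>m)\le e^{-m/6}$. So $\hat L^*=\operatorname{Re}f(\mu_\tau)$ outside an event of probability $Cm^{-4}$.

The jumps of $f$ are at most $Ch|\omega_j|$. By (5), (9) and (10),
$$|\mathbb Ef(\mu_\tau)-f(P)|\le m^{-2},\qquad\mathbb E|f(\mu_\tau)-f(P)|^2\le Ch.$$
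On the exceptional event we use Cauchy–Schwarz and $|\hat L^*|\le CD$. This gives
$$|\mathbb E\hat L^*-f(P)|\le Cm^{-2},\qquad\mathbb E(\hat L^*-f(P))^2\le Ch.\tag{12}$$

**Step 7: arbitrary $P$.** The real ridge minimizer $\theta_\gamma$ of $P$ has norm at most $\|\theta^*\|\le1$. Its value $f(P)$ lies in $[L^*,L^*+\gamma/2]$.

Let $P'$ be the empirical measure of $m^6$ auxiliary draws from $P$, and let $\chi=G_{P'}(\theta_\gamma)$. Then $\|\chi\|\le C$ and $\mathbb E\|\chi\|^2\le Cm^{-6}$. By strong convexity, the real ridge minimizer of $P'$ is within $\|\chi\|/\gamma$ of $\theta_\gamma$. It therefore has norm at most $2$ with probability at least $1-Cm^{-4}$. Its value satisfies
$$|f(P')-f(P)|\le|f_{P'}(\theta_\gamma)-f(P)|+\|\chi\|^2/(2\gamma),$$
and the right side has second moment at most $Cm^{-4}$.

Unconditionally, $m$ draws from $P'$ are within total variation $m^{-4}$ of $m$ draws from $P$, by the bound on the probability of a repeated index. Apply (12) conditionally on $P'$, and use $|\hat L^*|\le CD$ on the exceptional events. This proves (12) for $P$. The bias is thus at most $\gamma/2+Cm^{-2}$, and the variance is at most $Ch$. ∎

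### A.4 Lower Bounds

It suffices to treat losses $\phi(x^\top\theta)$ with $\phi$ scalar and analytic, $\phi''>0$ and $\phi'(0)<0$. For the squared loss, take $y=1$. For an analytic loss, take $z=ex^\top$ with a unit vector $e$ such that $e^\top\nabla\phi(0)<0$.

Define
$$\phi_\tau(t)=\frac{1+\tau}2\phi(t)+\frac{1-\tau}2\phi(-t).$$
For small $|\tau|$, its global minimizer $t(\tau)$ is odd and analytic, with $t'(0)>0$. The function $\psi(\tau)=\phi(0)-\min\phi_\tau$ is even and equals $c_\phi\tau^2+O(\tau^4)$, where $c_\phi>0$.

Our clients draw a *visible* or a *hidden* example, each with probability $1/2$. The two kinds use disjoint coordinates, so a client's gap is the sum of two parts.

**Visible part.** This uses one coordinate $t$. Fix a small $s>0$ and choose $\tau$ with $t(\tau)=s/2$. There are three types of client.

- Type $A$ has feature $\pm s$ with probabilities $(1\pm\tau)/2$.
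- Type $B$ is the mirror image of type $A$.
- Type $O$ has feature $\pm1$ with equal probabilities.

With $\kappa=\phi''(0)/4$, their visible gaps on $[-1,1]$ are
$$v_A(t)=v_B(-t)=\kappa s^2(t-\tfrac12)^2(1+O(s)),\qquad v_O(t)=\kappa t^2(1+O(t^2)).\tag{13}$$
Let $v_\pm=v_A\pm v_B$. The function $v_+$ is even and strongly convex, and $v_-(t)=\frac\tau2(\phi(st)-\phi(-st))$. With constants depending on $s$, it follows that
$$v_+'(t)\asymp t,\qquad v_-(t)\asymp-t,\qquad v_-'(t)\asymp-1.\tag{14}$$

**Hidden part.** This uses coordinates $u_1,\dots,u_d$. In this subsection, $d$ counts only these coordinates. Draw $i\in[d]$ uniformly. The feature is $\pm$ the $i$-th basis vector with probabilities $(p_i\pm b_i)/2$, and is zero otherwise.

We require $0<p_i\le1$ and $|b_i|\le c_0p_i/\sqrt d$. The constant $c_0\le1$ is small enough that $|t(b_i/p_i)|\le1/(2\sqrt d)$. The hidden gap is
$$g(u)=\frac1{2d}\sum_ip_i\big[\phi_{b_i/p_i}(u_i)-\phi(0)+\psi(b_i/p_i)\big].\tag{15}$$
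By smoothness, $0\le g\le C/d$ on the unit ball. Every such client has a minimizer with $|t|\le1/2$ and $\|u\|\le1/2$, so Assumption 1 holds.

A *block of size $J$* consists of $2J$ clients of type $A$ and $2J$ of type $B$. We write $\bar g_A$ and $\bar g_B$ for the average hidden gaps of the two halves.

**Lemma 4 (Indistinguishable blocks).** *For every $\varepsilon\in(0,1]$ there is $c_\varepsilon>0$ with the following property. For every $J\ge1$, there are a dimension $d$ and priors $\Pi_+,\Pi_-$ on the hidden parts of a block of size $J$ such that:*

1. *All hidden gaps are at most $\varepsilon$ on the unit ball.*
2. *The difference $\Delta=\bar g_A(u)-\bar g_B(u)$ does not depend on $u$, and $|\Delta|\le\varepsilon/n$.*
3. *Under $\Pi_\eta$, we have $\eta\Delta\ge c_\varepsilon\delta(J/n)$ with probability at least $0.9$.*
4. *The two laws of the block's data are within total variation $1/2$.*

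*Proof.* For large constants $C_1$ and $C_2=C_2(\varepsilon)$, put
$$D=\min\{4n,\lceil C_1\log(e+J/n)\rceil\},\quad d=\Big\lceil\frac{C_2n}D\Big\rceil,\quad a=\frac1{16D^2},\quad b=\frac{c_0a}{\sqrt d}.$$
Since $d\ge C_2/4$, property 1 holds.

*Matching moments.* No polynomial of degree $D$ approximates $p\mapsto a/p$ within $1/6$ on $[a,1]$. Such a polynomial would be bounded by $7/6$ and would fall by at least $1/6$ between $a$ and $2a$. Markov's inequality for polynomials limits this fall to
$$\frac{2D^2a}{1-a}\cdot\frac76\le\frac7{45}<\frac16.$$
By Hahn–Banach duality, there are probability measures $\pi_\pm$ on $[a,1]$ with the same first $D$ moments and
$$\mathbb E_{\pi_+}[a/p]-\mathbb E_{\pi_-}[a/p]\ge1/3.$$

*The priors.* Split the block into $J$ quadruples, each with two clients of each type. A *cell* is a quadruple together with an index $i\in[d]$. Under $\Pi_\eta$, independently for each cell, draw uniform signs $\alpha,\alpha'$ and then $p\sim\pi_{\eta\alpha}$. All four clients get $p_i=p$. If $\alpha=+1$, the two clients of type $A$ get $b_i=\alpha'b$ and $b_i=-\alpha'b$, and the other two get $b_i=0$. If $\alpha=-1$, the types exchange roles.

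*Separation.* The expression $p_i\phi_{b_i/p_i}(u_i)$ is affine in $b_i$. So the terms of (15) that depend on $u$ cancel between the two halves, leaving
$$\Delta=\frac1{2Jd}\sum_{\text{cells}}\alpha\,p\,\psi(b/p)=\frac{c_\phi b^2}{2a}\left(\frac1{Jd}\sum_{\text{cells}}\alpha\frac ap+O(1/d)\right).$$
The variables $\eta\alpha a/p$ are independent, lie in $[-1,1]$, and have mean at least $1/6$. Also
$$\frac{b^2}a=\frac{c_0^2}{16D^2d}\asymp\frac1{C_2nD}.$$
For $C_2$ large, this gives property 2. Chebyshev's inequality gives property 3.

*Indistinguishability.* Reveal for each example whether it is hidden and, if so, its index $i$. This information has the same law under both priors, as do the visible examples. Given it, the cells are independent.

A cell contains $N\sim\mathrm{Bin}(4n,1/(2d))$ examples. Given $\alpha,\alpha'$ and $p$, each outcome has a probability that is a polynomial of degree at most $N$ in $p$. The two laws of the cell therefore coincide when $N\le D$. If $D=4n$, we are done.

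Otherwise, compare each law of the cell with the law obtained by setting $b=0$, which does not depend on $\eta$. Condition on $\alpha$, on $p$, and on which features are nonzero. Up to known sign changes, we are comparing at most $N$ uniform signs with signs of common mean $\alpha'b/p$. The $\chi^2$ divergence is at most
$$\cosh(Nb^2/p^2)-1\le\cosh(N/d)-1.$$
The squared Hellinger distance $\mathsf H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$ is jointly convex and at most $\min\{2,\chi^2\}$. So each comparison has $\mathsf H^2\le2N^2/d^2$. By the triangle inequality, the two laws of the cell have $\mathsf H^2\le8N^2/d^2$.

For $C_2\ge26$,
$$\mathbb E[N^2;N>D]\le e^{-D}\mathbb Ee^{2N}\le e^{-D}e^{2(e^2-1)n/d}\le e^{-D/2}.$$
Subadditivity over the $Jd$ cells bounds the total $\mathsf H^2$ by
$$8(J/d)e^{-D/2}\le(J/n)De^{-D/2}.$$
This is at most $1/4$ for $C_1$ large. Since total variation is at most $\mathsf H$, property 4 follows. ∎

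Properties 3 and 4 have the following consequence. Let $\eta$ be a uniform sign, and let $\hat t$ be computed from the block's data and independent information. Then
$$\Pr\big(\eta\hat t\le0\ \text{ and }\ \eta\Delta\ge c_\varepsilon\delta(J/n)\big)\ge0.25-0.1=0.15.\tag{16}$$

**Lemma 5.** *For both families of losses:*

- *(a) $\mathcal R\ge\mathcal R^+\ge c/\sqrt{nK}$ for every $\lambda>0$.*
- *(b) $\mathcal R\ge c\,\delta(K/n)$ for every $\lambda\ge\lambda_0$.*
- *(c) $\mathcal R^+\ge c\,\delta(K/n^3)^2$ for every $\lambda>0$.*

*Proof of (a).* This is the usual hypercube argument, as in Shamir (2015). Give all clients the same distribution, so that $F=\bar L$ and all weights equal $1$. Let the visible feature be zero, and take
$$d=\lceil\sqrt{nK}\rceil,\qquad p_i=1,\qquad b_i=\pm c_0/\sqrt d$$
with independent uniform signs. Flipping one sign changes the law of the data by a Kullback–Leibler divergence of at most $CnKc_0^2/d^2$. This is at most $1/2$ for $c_0$ small. By Pinsker's inequality, each $\hat u_i$ satisfies $\hat u_ib_i\le0$ with probability at least $1/4$. By (15) and convexity, each such error costs at least $\psi(b_i)/(2d)\ge c/d^2$. The expected excess is therefore at least $c/d$.

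*Proof of (b).* Use one block of size $J=\lfloor K/6\rfloor$. The remaining clients have type $O$ and a zero hidden feature. The block holds between $4/11$ and $2/3$ of all clients.

By (13), the variance of the visible gaps is at least $cs^4$ at $t=0$. At $t=s/2$, all three visible gaps equal $\kappa s^2/4+O(s^3)$, so their variance is $O(s^6)$. Fix $s$ small, and then fix $t_1>0$ and $\varepsilon>0$ small. By property 1 of Lemma 4,
$$\mathbb V(r(t,u))\ge\mathbb V(r(s/2,0))+c\qquad\text{for all }(t,u)\in\mathcal H\text{ with }|t|\le t_1.$$
None of these choices depends on $\lambda$, and $\bar L$ is bounded. So there is $\lambda_0$ such that, for $\lambda\ge\lambda_0$, every model with $|t|\le t_1$ has excess at least $1\ge|\Delta|$.

Replacing $t$ by $-t$ preserves the mean gap and the sum of the squared visible gaps. Only the cross terms of the variance change, which gives
$$F(t,u)-F(-t,u)=\frac{8\lambda J}{K-1}\,v_-(t)\,\Delta.$$
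By (14), this is at least $c|\Delta|$ when $|t|>t_1$ and $t\Delta\le0$. Thus every model with $t\Delta\le0$ has excess at least $c|\Delta|$. Now apply (16) and $\delta(J/n)\ge\delta(K/n)$.

*Proof of (c).* Use $M=\min\{\lfloor K/4\rfloor,n^2\}$ independent blocks of size $J=\lfloor K/(4M)\rfloor$. Block $l$ has its own visible coordinate $t_l$, uniform sign $\eta_l$ and difference $\Delta_l$. All blocks share the hidden coordinates. The remaining clients always have feature zero. Note that $4JM\ge K/2$ and $J/n\le1+K/n^3$.

All gaps lie in $[0,Cs^2+\varepsilon]$. Choose $s$, and then $\varepsilon$, small in terms of $\lambda$, so that all weights lie in $[1/2,3/2]$ on $\mathcal H$. The federation is then monotone.

Let $\theta^\circ=(t^\circ,u^\circ)$ minimize $F$. There is $\vartheta\ge0$ with $\nabla F(\theta^\circ)+\vartheta\theta^\circ=0$, and $\vartheta=0$ if $\theta^\circ$ is interior. If $|u_i^\circ|>1/(2\sqrt d)$, every nonzero term of the equation for $u_i$ has the sign of $u_i^\circ$, and at least one term is nonzero. This is impossible, so $\|u^\circ\|\le1/2$.

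Let $\bar w_l\in[1/2,3/2]$ be the mean weight of block $l$. The mean weights of its two halves differ by $\frac{4\lambda K}{K-1}(v_-(t_l^\circ)+\Delta_l)$. The equation for $t_l$ therefore reads
$$\bar w_l\,v_+'(t_l^\circ)+\frac{2\lambda K}{K-1}\big(v_-(t_l^\circ)+\Delta_l\big)v_-'(t_l^\circ)+\frac{\vartheta K}{2J}\,t_l^\circ=0.$$
By (14), this gives
$$(1+\vartheta K/J)\,t_l^\circ\asymp\Delta_l,$$
with constants independent of $\varepsilon$. Hence $\|t^\circ\|^2\le CM\varepsilon^2/n^2\le1/4$ for $\varepsilon$ small. So $\theta^\circ$ is interior, $\vartheta=0$, and $t_l^\circ\asymp\Delta_l$.

For any $\hat\theta=(\hat t,\hat u)$, the means of $r(\hat\theta)-r(\theta^\circ)$ over the two halves of block $l$ differ by $v_-(\hat t_l)-v_-(t_l^\circ)$. This uses the fact that $\Delta_l$ does not depend on $u$. By (1) and (14),
$$F(\hat\theta)-F(\theta^\circ)\ge\frac{2\lambda J}{K-1}\sum_l\big(v_-(\hat t_l)-v_-(t_l^\circ)\big)^2\ge\frac cM\sum_l(\hat t_l-t_l^\circ)^2.$$
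By (16), each $(\hat t_l-t_l^\circ)^2$ has expectation at least $c\,\delta(J/n)^2\ge c\,\delta(K/n^3)^2$. ∎

### A.5 Proofs of the Main Results

**Proof of Theorem 1.** The lower bounds follow from Lemma 5. For the upper bounds, let $x=K/n$ in the general case and $x=K/n^3$ in the monotone case. Choose
$$D=\min\Big\{m,\Big\lceil\tfrac1{10}\log(e+x)\Big\rceil\Big\}.$$
Lemma 2 gives $\beta\le C\delta(x)$ and $\sigma\le C(e+x)^{1/4}/\sqrt n$. The stochastic term in Lemma 1 is therefore at most $C(e+x)^{1/4}/\sqrt{nK}$. There are three cases.

- If $x\le1$, this term is at most $C/\sqrt{nK}$.
- If $x=K/n>1$, it is at most $C/(nx^{1/4})\le C\delta(x)$.
- If $x=K/n^3>1$, it is at most $C/(n^2x^{1/4})\le C\delta(x)^2$.

Lemma 1 now gives both upper bounds. ∎

**Proof of Theorem 2.** Insert the bias and variance of Lemma 3 into Lemma 1. The lower bounds follow from Lemma 5. ∎
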